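# How Many Objectives Does a Covering Problem Need? Lower Bounds and a Hierarchy for Cost-Oblivious Multi-Objective Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple evolutionary algorithms approximate SETCOVER within a logarithmic factor when the number of uncovered elements is minimized as a second objective. We ask what can be gained from other helper objectives, or from more of them. We allow every helper that is a monotone function of the set of violated constraints and does not depend on the costs. We study the ratios that SEMO and global SEMO guarantee in expected polynomial time from every initial population.

For weighted VERTEXCOVER, no single helper guarantees a ratio of $o((\log n/\log\log n)^{1/3})$. For symmetric helpers, which treat interchangeable vertices alike, the bound rises to $\Omega(\log n)$. Counting uncovered edges is therefore optimal among them up to a constant factor.

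Additional helpers do give more power. For every constant $k$ we exhibit an NP-hard subclass of SETCOVER on which $k+1$ symmetric helpers guarantee ratio 3, while $k$ symmetric helpers cannot guarantee $o((\log n)^{1/(2k)})$.

Two further results hold for weighted VERTEXCOVER from a uniformly random start. No single symmetric helper gives a constant ratio in expected polynomial time. With the standard helper, there are instances on which both algorithms stay at ratio $\Omega(\log n)$ for exponentially many steps with overwhelming probability.

## 1 Introduction

A constrained problem can be handed to a multi-objective evolutionary algorithm by adding *helper objectives* (Jensen, 2004) that measure how far a search point is from feasibility. Neumann and Wegener (2006) showed that this pays off for minimum spanning trees. Friedrich et al. (2010) asked whether it can also improve approximations for NP-hard problems. They proved that the number of uncovered elements, used as a helper, lets SEMO and global SEMO attain ratio $\ln m+1$ for weighted SETCOVER with $m$ elements. Their single-objective model has an unbounded ratio.

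This answers the question for one model and leaves the power of the approach itself open. For instance, weighted VERTEXCOVER has a simple 2-approximation (Bar-Yehuda and Even, 1981), but the guarantee of this model is only logarithmic. Is that due to the analysis, to the particular helper, or to having just two objectives?

Later work has extended the positive results (Yu et al., 2012; Qian et al., 2015; Zhang et al., 2022). Ratio 2 for VERTEXCOVER has been reached by changing the representation (Jansen et al., 2013), or by using the LP value of the uncovered subgraph as the helper (Kratsch and Neumann, 2013). In the weighted case this LP contains the costs (Pourhassan et al., 2016). The effect of further objectives has been studied for specific functions and formulations (Brockhoff et al., 2007; Neumann and Witt, 2023). We are not aware of a previous approximation lower bound for covering problems that holds for all choices of the helpers. The closest in spirit are the bounds for priority algorithms, which formalize greedy methods (Angelopoulos and Borodin, 2002). Those do not cover algorithms that keep a population and revise their decisions.

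We prove such bounds. A helper may be any monotone function of the set of violated constraints, with no restriction on its range or on the time needed to compute it, provided it does not depend on the costs. Examples are the number of uncovered edges, any fixed weighting of them, the number of vertices they touch, the unweighted LP value, and the exact number of vertices still needed. The following results concern guarantees from every initial population, which is the kind established by the proof of Friedrich et al.

- For weighted VERTEXCOVER, every model with one helper has ratio $\Omega((\log n/\log\log n)^{1/3})$. Every symmetric one has ratio $\Omega(\log n)$, which the standard model matches (Theorems 1 and 2).
- The number of symmetric helpers defines a strict hierarchy. For every constant $k$ there is an NP-hard covering problem with ratio 3 for $k+1$ helpers and ratio $\Omega((\log n)^{1/(2k)})$ for any $k$ helpers (Theorems 5 and 6).

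For one symmetric helper, a uniformly random start does not restore a constant ratio in expected polynomial time (Theorem 3). For the standard helper, the logarithmic bound is reached with overwhelming probability, so restarts do not help either (Theorem 4). All our lower bounds use non-uniform costs.

The main idea is that a constraint with $k+1$ alternative ways of being satisfied cannot be monitored by $k$ helpers. At every state, progress on some alternative is no better, in all helpers, than progress on the others. We find an alternative for which this happens on many scales, and make it the only cheap one.

Section 2 defines the algorithms, the models and the notion of a trap. Section 3 treats VERTEXCOVER, and Section 4 establishes the hierarchy within SETCOVER. Section 5 states what remains open.

## 2 Algorithms and Models

We view a SETCOVER instance as a hypergraph whose $n$ vertices are the sets and whose $m$ edges are the elements. VERTEXCOVER is the case of graphs. Vertices have positive integer costs, the largest of which is $c_{\max}$.

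A search point $x\in\{0,1\}^n$ *chooses* the vertices $v$ with $x_v=1$ and *misses* the others. Let $p(x)$ be the cost of the chosen vertices and $U(x)$ the set of edges that contain no chosen vertex. The point is a *cover* if $U(x)=\emptyset$, and OPT is the least cost of a cover. We say that $x$ *saves* the total cost of the vertices it misses.

**DEFINITION 1:** *A model with $k$ helpers assigns to every instance, independently of its costs, functions $h_1,\dots,h_k\colon\{0,1\}^n\to\mathbb R$ such that*

$$U(x)\subseteq U(y)\quad\Longrightarrow\quad h_b(x)\le h_b(y)\qquad(1\le b\le k).\tag{1}$$

*The vector to be minimized is $F(x)=(h_1(x),\dots,h_k(x),p(x))$.*

By (1), covers minimize all helpers, and isolated vertices do not affect them. The *standard model* has the single helper $u(x)=|U(x)|$.

The *complete hypergraph on blocks* $V_1,\dots,V_f$, which are disjoint vertex sets, has as its edges all sets consisting of one vertex from each block. Its covers are the points that choose some block entirely. A model is *symmetric* if, on such hypergraphs with any number of additional isolated vertices, permuting the vertices within a block leaves all helper values unchanged. Every model that ignores the names of vertices is symmetric.

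A point $x$ *weakly dominates* $y$ if $F(x)\le F(y)$ componentwise. It *dominates* $y$ if in addition $F(x)\ne F(y)$. A population is a set of points none of which weakly dominates another.

**ALGORITHM 1:** *SEMO and global SEMO. Given a population $P$, repeat the following.*

1. *Select a parent from $P$ uniformly at random.*
2. *Create an offspring $y$. SEMO flips one uniformly chosen bit. Global SEMO flips each bit independently with probability $1/n$.*
3. *Unless a member of $P$ dominates $y$, remove the members that $y$ weakly dominates and insert $y$.*

We often use the fact that a point, once created, is weakly dominated by some member at all later times.

A model *guarantees* ratio $\rho(n)$ for one of these algorithms if, on every instance and from every initial population, a cover of cost at most $\rho(n)\cdot\mathrm{OPT}$ is found in expected time polynomial in $n$ and $\log c_{\max}$. Theorem 10 of Friedrich et al. (2010) gives ratio $\ln m+1$ for the standard model in expected time $O(m^2n+mn(\log n+\log c_{\max}))$. It is stated for any initial search point, and its proof applies unchanged to any initial population. On the instance classes of this paper $m$ is polynomial in $n$, so the standard model guarantees $O(\log n)$.

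All our lower bounds rest on the following notion.

**DEFINITION 2:** *A population $P$ is a $(\rho,s)$-trap if there are a vertex set $X$ and an integer $a$ with the following properties, where $z(x)$ is the number of vertices of $X$ that $x$ misses.*

- *(T1) Every $x\in P$ has $z(x)\ge a+s$.*
- *(T2) Every $y$ with $a\le z(y)<a+s$ is dominated by a member of $P$.*
- *(T3) Every cover $y$ with $z(y)\ge a$ costs at least $\rho\cdot\mathrm{OPT}$.*

**LEMMA 1:** *Started in a $(\rho,s)$-trap, SEMO never creates a cover of cost less than $\rho\cdot\mathrm{OPT}$. Global SEMO does not do so until a mutation flips more than $s$ bits of $X$. In each step, this has probability at most $(|X|/n)^s/s!$.*

PROOF: An offspring $y$ obtained by flipping at most $s$ bits of $X$ has $z(y)\ge a$, so (T3) applies to it. If $z(y)<a+s$, it is rejected by (T2). Hence (T1) is preserved. So is (T2), because members are removed only in favor of points that weakly dominate them. The probability of flipping more than $s$ bits of $X$ is at most $\binom{|X|}{s}n^{-s}$. □

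To construct a trap, it suffices to give any set of points satisfying (T1) and (T2). One then keeps a single point for each of its non-dominated objective vectors.

In Lemma 3 and Theorem 2 we describe costs as non-negative rationals, and unmentioned vertices cost 0. There we obtain (T2) from points that are cheaper by at least $1/30$, and our upper bounds on OPT are at least 1. Afterwards we add $1/(40n^2)$ to every cost and scale to integers. This preserves (T2), loses at most a factor $41/40$ in the ratio, and leaves $c_{\max}$ polynomial in $n$.

## 3 The VertexCover Problem

Let $B(N,n)$ be the complete bipartite graph with two sides of size $N$, together with $n-2N$ isolated vertices. Solving weighted VERTEXCOVER on it amounts to comparing the costs of the two sides. We show that one helper is not enough even for this graph.

**THEOREM 1:** *Let $s,T\ge1$, $N=s4^T$ and $n\ge2N$. For every symmetric model with one helper, there are costs on $B(N,n)$ that admit a $(T/12,s)$-trap. Consequently, no such model guarantees ratio $o(\log n)$ for weighted VERTEXCOVER, for either algorithm.*

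We need two lemmas. They are stated for $k$ helpers because we use them again in Section 4.

Fix a symmetric model with $k$ helpers. Consider the complete hypergraph on $k+1$ blocks $V_1,\dots,V_{k+1}$ of size $N=s4^T$, possibly with isolated vertices. By symmetry and (1), each helper is a non-decreasing function of the numbers of vertices missed in the blocks. For $g\in\{0,\dots,T\}^{k+1}$, let $H(g)\in\mathbb R^k$ be the helper vector of the points that miss $s4^{g_j}$ vertices of $V_j$ for all $j$.

Write $[T]=\{1,\dots,T\}$. For $g\in[T]^{k+1}$, let $g^{i}$ arise from $g$ by decreasing coordinate $i$ by one. Let $\bar g^{\,i}$ arise by decreasing all other coordinates by one. We call block $i$ *dispensable at* $g$ if

$$H(\bar g^{\,i})\le H(g^{i})\quad\text{componentwise}.$$

The first lemma adapts the argument by which Dushnik and Miller (1941) obtained partial orders of large dimension.

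**LEMMA 2:** *At every $g\in[T]^{k+1}$, some block is dispensable.*

PROOF: Suppose that block $i$ is not dispensable. Then $H_b(g^i)<H_b(\bar g^{\,i})$ for some helper $b$. For every $j\ne i$ we have $\bar g^{\,i}\le g^j$, and hence $H_b(g^i)<H_b(g^j)$. So $i$ is the unique minimizer of $j\mapsto H_b(g^j)$. Each of the $k$ helpers has at most one unique minimizer, and there are $k+1$ blocks. □

The second lemma turns dispensability on many scales into a trap. Its costs are a multi-scale version of the harmonic costs that make the greedy bound tight (Chvátal, 1979).

**LEMMA 3:** *Fix a block $i$ and a value $\alpha\in[T]$. For every $j\ne i$, let $I_{j,1}<\dots<I_{j,t}$ be disjoint non-empty intervals of $[T]$ in increasing order. Suppose that for every choice of indices $\tau_j\in[t]$, $j\neq i$, block $i$ is dispensable at some $g$ with $g_i=\alpha$ and $g_j\in I_{j,\tau_j}$ for all $j\ne i$. Then there are costs that admit a $(t/(6k),s)$-trap.*

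PROOF: *Costs.* Choose $X\subseteq V_i$ with $|X|=s4^\alpha$, and give each of its vertices cost $1/|X|$. Put $\gamma=1/(5k)$. For $j\ne i$, number the vertices of $V_j$ from 1 to $N$ and let $r_{j,\tau}=s4^{\max I_{j,\tau}}$. Vertex number $v$ of $V_j$ costs

$$\gamma\sum_{\tau:\;v\le r_{j,\tau}}\frac1{r_{j,\tau}}.$$

These costs are non-increasing in $v$. So missing $r$ vertices of $V_j$ saves at most

$$\sigma_j(r)=\gamma\sum_{\tau=1}^t\min\{1,r/r_{j,\tau}\},$$

with equality for the first $r$ vertices. Set $r_{j,0}=0$ and $r_{j,t+1}=\infty$. Since $r_{j,\tau+1}\ge4r_{j,\tau}$, we have

$$\gamma\tau\le\sigma_j(r)\le\gamma(\tau+4/3)\qquad\text{whenever } r_{j,\tau}\le r<r_{j,\tau+1}.\tag{2}$$

Block $V_i$ costs 1 and every other block costs $\gamma t$. Let $a=|X|/4$, so that $a\ge s$. A cover that misses a vertex of $X$ chooses another block entirely. This gives (T3) with ratio $t/(5k)$.

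*Domination.* Let $y$ satisfy $a\le z(y)<a+s$. Then $y$ saves less than $1/2$ on $V_i$. For $j\ne i$, define $\tau_j\in\{0,\dots,t\}$ by the condition that $y$ misses at least $r_{j,\tau_j}$ and fewer than $r_{j,\tau_j+1}$ vertices of $V_j$. We find a point $x$ that misses all of $X$ and dominates $y$.

Suppose first that $\tau_j=0$ for some $j$. Let $x$ miss exactly $X$ and all blocks other than $V_i$ and $V_j$. It is a cover, so it minimizes all helpers. It saves $1+(k-1)\gamma t$. By (2), $y$ saves less than $1/2+4\gamma/3+(k-1)\gamma t$, which is smaller by at least $7/30$.

Now suppose that all $\tau_j\ge1$, and take the point $g$ provided by the hypothesis. The point $y$ misses at least $s4^{\alpha-1}$ vertices of $V_i$ and at least $s4^{g_j}$ vertices of each other block $V_j$. Its helper vector is therefore at least $H(g^i)$.

Let $x$ miss exactly $X$ and the first $s4^{g_j-1}$ vertices of each $V_j$, $j\ne i$. Its helper vector is $H(\bar g^{\,i})\le H(g^i)$. Since $s4^{g_j-1}\ge r_{j,\tau_j-1}$, inequality (2) shows that the saving of $x$ exceeds that of $y$ by at least

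$$\Big(1+\gamma\sum_{j\ne i}(\tau_j-1)\Big)-\Big(\frac12+\gamma\sum_{j\ne i}\big(\tau_j+\tfrac43\big)\Big)=\frac12-\frac{7k\gamma}{3}=\frac1{30}.$$

The points $x$ obtained in this way satisfy (T2). They also satisfy (T1), as $z(x)=|X|\ge a+s$. □

PROOF OF THEOREM 1: Here $k=1$. By Lemma 2, one of the two blocks, say $i$, is dispensable at no fewer than $T^2/2$ points of $[T]^2$. For some $\alpha$, at least $T/2$ of these points have $g_i=\alpha$. Use their other coordinates as one-element intervals in Lemma 3. This gives a $(T/12,s)$-trap.

Now take $s=\lfloor\sqrt n\rfloor$ and $T$ maximal with $2s4^T\le n$, so that $T=\Theta(\log n)$. By Lemma 1, a ratio below $T/12$ takes at least $s!$ steps in expectation. □

A model without symmetry may assign random weights to the edges or work through the vertices in a fixed order. It may also reward special subsets of a block that no fixed numbering anticipates. The next theorem deals with all such models by choosing the costs adaptively.

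**THEOREM 2:** *Let $q\ge3$, $s\ge1$, $N=4s(4q^2)^{q^3+q}$ and $n\ge2N$. For every model with one helper, there are costs on $B(N,n)$ that admit a $(q/8,s)$-trap. Consequently, no such model guarantees ratio $o((\log n/\log\log n)^{1/3})$ for weighted VERTEXCOVER, for either algorithm.*

PROOF: Call the sides $L$ and $R$. Write $h(A,D)$ for the helper value when $A\subseteq L$ and $D\subseteq R$ are missed. Fix $L_0\subseteq L$ with $|L_0|=qs$. For integers $d\le q$, define

$$\eta(d,D)=\min\{h(A,D): A\subseteq L_0,\ |A|=s\max\{d,0\}\}.$$

By (1), $\eta(d,D)$ is non-decreasing in $D$, and $h(A,D)\ge\eta(d,D)$ whenever $|A\cap L_0|\ge ds$. For $d\le0$, $\eta(d,D)$ is the minimum value of $h$.

Consider the non-empty sets $D\subseteq R$ whose size is a multiple of $4s$. Call such a set *critical at depth* $d\in[q-2]$ if it has a subset $D'$ with

$$|D'|=|D|/4\qquad\text{and}\qquad\eta(d+2,D')<\eta(d,D).$$

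*Case 1: some such set $D$ is critical at no depth.* Give the vertices of $D$ cost $1/|D|$ and those of $L_0$ cost $1/(7s)$. Let $X=D$ and $a=|D|/4$. Side $R$ costs 1 and side $L$ costs $q/7$, so (T3) holds with ratio $q/7$.

Let $a\le z(y)<a+s$. Define $d\in\{-2,\dots,q-2\}$ by the condition that $y$ misses at least $(d+2)s$ and fewer than $(d+3)s$ vertices of $L_0$. The point $y$ misses some $D'\subseteq D$ of size $|D|/4$, so

$$h(y)\ge\eta(d+2,D')\ge\eta(d,D).$$

A point attaining $\eta(d,D)$ misses all of $X$ and saves at least $1+d/7$. The point $y$ saves less than $1/2+(d+3)/7$, which is smaller by $1/14$. This proves (T1) and (T2).

*Case 2: every such set is critical at some depth.* Put $t=q^2$. We maintain a shrinking set $D$, initially $R$, and a reference set $Z(d)$ for each depth $d$.

To *refresh* $d$, set $Z(d):=D$, and then replace $D$ by a subset of size $|D|/t$ that minimizes $\eta(d,\cdot)$. Because $D$ only shrinks, the following holds for all $Y\subseteq R$ until the next refresh of $d$:

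$$|Y\cap Z(d)|\ge|Z(d)|/t\quad\Longrightarrow\quad\eta(d,Y)\ge\eta(d,D).\tag{3}$$

Refresh every depth once, and then perform $qt$ rounds. In each round, take a depth $d$ at which $D$ is critical, with witness $D'$. Record the pair $(Z(d),D')$ for depth $d$, set $D:=D'$, and refresh $d$. A round divides $|D|$ by $4t$. By the choice of $N$, all divisions are exact and $|D|$ remains a multiple of $4s$.

Some depth $d$ receives at least $t$ records. Let $(Z_1,D_1),\dots,(Z_t,D_t)$ be the first $t$ of them. Then $Z_1\supseteq D_1\supseteq Z_2\supseteq\dots\supseteq D_t$. By (3) and criticality,

$$|Y\cap Z_j|\ge|Z_j|/t\quad\Longrightarrow\quad\eta(d,Y)\ge\eta(d+2,D_j).\tag{4}$$

Give the vertices of $L_0$ cost $1/s$, and give $v\in R$ cost $\frac13\sum_{j:\,v\in Z_j}1/|Z_j|$. Let $X=L_0$ and $a=ds$. Side $L$ costs $q$ and side $R$ costs $t/3$, so (T3) holds with ratio $q/3$.

For $j\le t$, let $x_j$ be a point attaining $\eta(d+2,D_j)$. Let $x_{t+1}$ be the cover that misses exactly $L_0$. Each $x_j$ has $z(x_j)\ge a+s$ and saves at least $d+2+(t-j)/3$.

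Let $a\le z(y)<a+s$, and let $Y$ be the set that $y$ misses in $R$. Take the least $j$ with $|Y\cap Z_j|\ge|Z_j|/t$, or $j=t+1$ if there is none. We have $h(y)\ge h(x_j)$, by (4) if $j\le t$ and because $x_{t+1}$ is a cover otherwise.

The sets $Z_1,\dots,Z_{j-1}$ together contribute at most $1/3$ to the saving of $y$, and each later set contributes at most $1/3$. Hence $y$ saves less than $d+1+(t-j+2)/3$. So $x_j$ is cheaper by at least $1/3$, which proves (T2).

For the last assertion, take $s=\lfloor\sqrt n\rfloor$ and $q$ maximal with $2N\le n$. Then $q^3\log q=\Theta(\log n)$, and Lemma 1 applies. □

So far we have chosen the initial population. We now consider the *random start*, in which the population consists of one uniformly random point. This is the setting of the negative results of Friedrich et al. (2010).

**THEOREM 3:** *Consider any symmetric model with one helper for weighted VERTEXCOVER, under a random start.*

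1. *There are instances on which SEMO needs infinite expected time to get below a ratio of $\Omega(\log n)$.*
2. *For all constants $\rho$ and $s$, there are instances on which global SEMO needs $\Omega(n^s)$ expected steps to get below ratio $\rho$.*

PROOF: Take the instance of Theorem 1. Let $V_j$ be the expensive side and $r^*=r_{j,t}\le N$. Say that a point has *form* $r$ if, among the non-isolated vertices, it misses exactly $X$ and the first $r$ vertices of $V_j$. The dominating points in Lemma 3 have forms in $\{0,\dots,r^*\}$. They may be replaced by any other points of the same forms, since the margin $1/30$ exceeds the total cost of the isolated vertices.

Before the perturbation of Section 2, each of the first $r^*$ vertices of $V_j$ costs at least $1/(5N)$. The perturbation totals $1/(40n)$. So for $r<r^*$, every point of form $r+1$ is cheaper than every point of form at most $r$.

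With probability $4^{-N}$, the initial point has form 0. Suppose that all members have forms at most $r<r^*$ and that one has form $r$. Points of equal form have equal helper values, so there are at most $N$ members. A step that flips only isolated vertices preserves this situation.

Condition on a step flipping some non-isolated vertex. The probability that it selects the member of form $r$ and flips only vertex $r+1$ is then at least

$$\frac{(1/N)\cdot 1/(en)}{2N/n}=\frac1{2eN^2}.$$

The resulting offspring is cheaper than all members and is accepted.

Hence, with probability at least $(8eN^2)^{-N}$, all forms up to $r^*$ are created before any point that chooses a vertex of $X$. The population is then a $(T/12,s)$-trap, and no cover of smaller ratio has been seen.

The first claim follows because this probability is positive. For the second, take $T=\lceil12\rho\rceil$. Then $N$ is a constant, and so is the bound on the probability. By Lemma 1, leaving the trap takes at least $(n/N)^s$ steps in expectation. □

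The probabilities in this proof are small, so restarts might seem to be a remedy. For the standard model they are not.

**THEOREM 4:** *For infinitely many $n$ there is a weighted complete bipartite graph with the following property. Under the standard model and a random start, with probability $1-e^{-\Omega(n^{1/11})}$, neither SEMO nor global SEMO creates within $2^n$ steps a cover of cost less than $\frac{\log_2n-1}{352}\cdot\mathrm{OPT}$.*

PROOF: Let $K=2^t$ with $t$ large, and let $A=K^{11}$. Side $L$ has $A$ vertices of cost 1. Side $R$ consists of classes $R_0,\dots,R_{t-1}$, where $R_j$ has $2^j$ vertices of cost $A/(32\cdot2^j)$. Thus $n=A+K-1\le2A$ and $\mathrm{OPT}\le A$, while $R$ costs $tA/32$.

Let $\ell(x)$ and $r(x)$ count the vertices missed in $L$ and $R$, and let $p_R(x)$ be the cost paid in $R$. Then $u=\ell r$ and $p=A-\ell+p_R$. We call $(r(x),p_R(x))$ the *type* of $x$. Since $p_R$ is a multiple of $A/(16K)$, there are at most $K^3$ types.

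We run the algorithm in continuous time, mutating each member at rate $n$. This does not change the distribution of the sequence of populations. The plan is to show that by time $\tau=K^{-2}$ side $R$ has been fully explored, while side $L$ has hardly changed.

*Side $L$ changes slowly.* Embed the run in the branching process in which no point is rejected or removed. Let $\phi(x)$ be the total number of bit flips on the line of descent of $x$. The number $\xi$ of flips in one mutation satisfies $E[e^\xi]\le e^{e-1}<6$. Hence the expectation of $\sum_xe^{\phi(x)}$ at time $\tau$ is $\exp(n\tau E[e^\xi])\le e^{6n\tau}$.

By Markov's inequality, $\phi(x)<7n\tau$ for all these points, except with probability $e^{-n\tau}$. By Hoeffding's inequality, the initial $\ell$ is within $n\tau$ of $A/2$, except with probability $2e^{-2K^7}$. So with probability $1-e^{-\Omega(K)}$, all points created by time $\tau$ satisfy

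$$|\ell-A/2|\le16A/K^2.\tag{5}$$

We stop the process if (5) fails. We also assume that the initial point misses a vertex of $R$, which fails with probability $2^{-(K-1)}$.

*Minimal types are protected.* Among points satisfying (5), a larger $p_R$ implies a larger $p$, because $A/(16K)>32A/K^2$. A larger $r$ implies a larger $u$, because $(1+1/K)(1-32/K^2)>1+32/K^2$. So a point can weakly dominate another only if its type is componentwise no larger.

Let $\mathcal D$ be the set of types created so far, and let $\theta$ be a minimal element of $\mathcal D$ with $r\ge1$. Points of type $\theta$ with different $\ell$ are incomparable. The population therefore contains a member of type $\theta$ for every value of $\ell$ that has occurred with this type.

*Side $R$ is explored quickly.* For $0\le r<K$, let $\theta_r$ be the type obtained by missing the $r$ most expensive vertices of $R$. It is minimal whenever it belongs to $\mathcal D$. Suppose that some $\theta_r$ is not in $\mathcal D$. We claim that there is a minimal $\theta\in\mathcal D$ with $r\ge1$ such that every point of type $\theta$ has a one-bit neighbor whose type is outside $\mathcal D$.

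- If $\theta_{K-1}\notin\mathcal D$, take the type with least $p_R$, breaking ties by least $r$. It has $0<p_R<tA/32$, and removing any chosen vertex of $R$ gives a new type.
- Otherwise, take $\theta_r\in\mathcal D$ with $r\ge1$ and $\theta_{r-1}\notin\mathcal D$. Adding the cheapest missed vertex of $R$ gives type $\theta_{r-1}$.

Put $\delta=1/(2K^5)$. As long as $\mathcal D$ is unchanged, the member of type $\theta$ with least $\ell$ creates a new value of $\ell$ at rate at least $\ell/e\ge A/9$. By a Chernoff bound, after time $\delta$ there are at least $A\delta/18$ members of type $\theta$, except with probability $e^{-A\delta/72}$.

From then on, a new type appears at rate at least $A\delta/50$. It fails to appear within further time $\delta$ with probability at most $e^{-A\delta^2/50}=e^{-K/200}$. The interval $[0,\tau]$ consists of $K^3$ phases of length $2\delta$, and $\mathcal D$ can grow fewer than $K^3$ times. So with probability $1-e^{-\Omega(K)}$, all $\theta_r$ have been created by time $\tau$.

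*The population is now a trap.* Take $X=L$ and $a=s=A/8$. Property (T1) follows from (5), and (T3) holds with ratio $t/32$. For each $j\in\{0,\dots,t\}$, a point of type $\theta_{2^j-1}$ has been created. So some member $x_j$ satisfies

$$u(x_j)\le A(2^j-1),\qquad p(x_j)\le0.51A+(t-j)A/32.$$

Let $A/8\le\ell(y)<A/4$, and let $i\ge0$ be minimal with $r(y)<2^i$. Then $p(y)>0.75A+(t-i)A/32$, and $u(y)\ge A2^{i-4}$ if $i\ge1$. For $j=\max\{0,i-4\}$ we obtain $u(x_j)\le u(y)$ and

$$p(x_j)\le0.635A+(t-i)A/32<p(y).$$

This proves (T2).

By (5), every cover created up to time $\tau$ contains $R$. By Lemma 1, the trap is left within $2^n$ steps with probability at most $2^n/(A/8)!=e^{-\Omega(n\log n)}$. Finally, $t/32\ge(\log_2n-1)/352$. □

## 4 The SetCover Problem

We now show that each additional symmetric helper enlarges the class of problems that can be approximated within a constant factor.

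An instance of $(f,d)$-BLOCKCOVER consists of weighted vertices and $M$ numbered *groups*. Each group is a list of $f$ disjoint non-empty blocks of vertices, and every vertex occurs in at most $d$ groups. A group is *satisfied* if one of its blocks is chosen entirely. The task is to satisfy all groups at minimum cost. We treat $f$ and $d$ as constants.

This is the SETCOVER instance given by the union of the complete hypergraphs of the groups. It has $O(n^{f+1})$ edges, so the standard model guarantees ratio $O(\log n)$. A model may use the list of groups, but not the costs.

For $f=2$, $d=3$ and one-element blocks, the problem contains VERTEXCOVER on graphs of maximum degree 3, which is NP-hard (Garey et al., 1976). Adding $f-2$ private, very expensive one-element blocks to each group shows NP-hardness for all $f\ge2$ and $d\ge3$.

**THEOREM 5:** *There is a symmetric model with $f$ helpers that guarantees ratio $d$ for $(f,d)$-BLOCKCOVER, for both algorithms. The expected time is $O(n^{f+2}(n+\log c_{\max}))$.*

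PROOF: For a cover, set all helpers to 0. Otherwise, let $g(x)$ be the largest index of an unsatisfied group, and let $z_b(x)$ be the number of vertices that $x$ misses in the $b$-th block of that group. Define

$$h_b(x)=(n+1)\,g(x)+z_b(x),\qquad1\le b\le f.$$

Suppose that $U(x)\subseteq U(y)$ and that $x$ does not satisfy some group. Every vertex of this group that $x$ misses lies in an edge of $U(x)$, so $y$ misses it too. This gives (1). The model is clearly symmetric.

There are $W=O(n^{f+1})$ helper vectors, so the population never has more than $W$ members. Each particular one-bit flip of a particular member thus occurs with probability at least $1/(eWn)$. The least cost in the population never increases, and in each step its expectation shrinks by a factor of at least $1-1/(eWn)$. Hence $0^n$ enters the population after $O(Wn\log(nc_{\max}))$ expected steps.

Fix an optimal solution. For each group $g$, fix a block $C_g$ contained in it, and let $b(g)$ be the position of $C_g$ in the group. The costs $c(C_g)$ sum to at most $d\cdot\mathrm{OPT}$.

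For $1\le z\le|C_g|$, let $\beta(g,z)$ be $\sum_{g'>g}c(C_{g'})$ plus the cost of the $|C_g|-z$ cheapest vertices of $C_g$. A point $x$ *attains stage* $(g,z)$ if

$$h_{b(g)}(x)\le(n+1)g+z\qquad\text{and}\qquad p(x)\le\beta(g,z).$$

Order the stages by decreasing $g$, and for equal $g$ by decreasing $z$. Append a final stage, attained by the covers of cost at most $\sum_gc(C_g)$. There are at most $dn+1$ stages, their cost bounds increase, and $0^n$ attains the first. A point that weakly dominates $x$ attains every stage that $x$ attains, so the latest stage attained in the population never moves back.

Let $(g,z)$ be this latest stage, attained by $x$. Then $g(x)=g$ and $x$ misses exactly $z$ vertices of $C_g$, since otherwise $x$ would attain the next stage. The cheapest of these $z$ vertices costs at most the $(|C_g|-z+1)$-th smallest cost in $C_g$. Adding it yields a point that attains the next stage. The final stage is therefore reached after a further $O(Wn^2)$ expected steps. □

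With one helper fewer, a single group already defeats every symmetric model.

**THEOREM 6:** *Let $k\ge1$ be a constant. No symmetric model with $k$ helpers guarantees ratio $o((\log n)^{1/(2k)})$ for $(k+1,d)$-BLOCKCOVER, for either algorithm and any $d\ge1$. This holds already for instances with one group.*

PROOF: Let $T=t^{2k}$, and take one group of $k+1$ blocks of size $s4^T$, padded with isolated vertices. We show that the hypothesis of Lemma 3 holds for some block. Suppose that it holds for none. We use an iterated pigeonhole argument of the kind that finds complete partite subhypergraphs (Erdős, 1964).

Start with $S_1=\dots=S_{k+1}=[T]$. In round $i=1,\dots,k+1$ we shrink these sets so that block $i$ is dispensable at no point of $S_1\times\dots\times S_{k+1}$. Later rounds only shrink the product further and so preserve this property.

In round $i$, split each $S_j$, $j\ne i$, into $t$ consecutive parts of equal size. The parts span disjoint intervals of $[T]$. For every $\alpha\in S_i$, the hypothesis of Lemma 3 fails for $i$, $\alpha$ and these intervals. So we can choose one part of each $S_j$, $j\neq i$, such that block $i$ is dispensable at no $g$ that has $g_i=\alpha$ and its other coordinates in the chosen parts.

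There are $t^k$ possible choices, so at least $|S_i|/t^k$ values of $\alpha$ share the same one. Replace $S_i$ by exactly that many of these values, and replace every other $S_j$ by its chosen part.

Over all rounds, the size of each set is divided once by $t^k$ and $k$ times by $t$. All divisions are therefore exact, and a single point $g$ remains. No block is dispensable at $g$, which contradicts Lemma 2.

Lemma 3 now gives a $(t/(6k),s)$-trap. Take $s=\lfloor\sqrt n\rfloor$ and $t$ maximal with $(k+1)s4^{t^{2k}}\le n$. Then $t=\Theta((\log n)^{1/(2k)})$, and Lemma 1 completes the proof. □

Together, the two theorems give the hierarchy.

**COROLLARY 1:** *For every constant $k\ge1$, consider the NP-hard problem $(k+1,3)$-BLOCKCOVER. The least number of helpers with which a symmetric model guarantees a constant ratio is exactly $k+1$.*

Models with fewer than $k$ helpers are covered by Theorem 6, since they can be padded with constant helpers.

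## 5 Conclusions

We have studied multi-objective models whose helpers measure infeasibility without using the costs. For weighted VERTEXCOVER and worst-case initial populations, the logarithmic ratio of the standard model is optimal up to a constant factor among symmetric bi-objective models. Dropping symmetry cannot make the ratio constant. This explains why the 2-approximation of Pourhassan et al. (2016) needs the costs inside its helper. Beyond two objectives, every further symmetric helper turns an unbounded ratio into a constant one on some NP-hard covering problem.

Several questions remain open. Theorem 6 assumes symmetry and a worst-case initial population, and we do not know whether its exponent is tight. The same gap in the exponent arises between Theorem 2 and the logarithmic upper bound. We also do not know whether two or more cost-oblivious helpers can guarantee a constant ratio for weighted VERTEXCOVER on all graphs. Finally, our arguments need non-uniform costs. They do not determine the ratio that global SEMO typically reaches from a random start on unit-cost VERTEXCOVER.
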